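# Optimal Evidence Propagation and Bounded-Regret Verification for Finite-Sample Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

When interventions return samples rather than distributions, a causal discovery algorithm must decide when the evidence justifies an orientation. Yan, Xu and Lipton (2024) gave an anytime-valid answer by combining per-edge e-processes along trees of Meek implications. They also gave a bandit algorithm for verifying a conjectured graph. We strengthen both of their theorems. First, we replace the trees, which can need exponentially many leaves to be effective, by a statistic computable in polynomial time. It controls the probability of ever misorienting an edge. Under every intervention policy, it also attains the best growth rate of any rule that merges the current values of the same e-processes, with a loss that is bounded in time. Second, we reduce the regret of verification at error level $\alpha$ from order $\sqrt{\log(1/\alpha)}$ to a constant independent of $\alpha$. The benchmark is the optimal dynamic policy. No nondegeneracy is assumed, and the result covers instances where the linear programming benchmark is itself loose by order $\sqrt{\log(1/\alpha)}$.

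## 1. Introduction

Observational data generally identify a causal DAG only up to Markov equivalence, so the remaining edges must be oriented by experiment. Much of the theory lets one intervention reveal all incident edges exactly. In practice an experiment returns a noisy sample. An algorithm then alternates between a *query step*, which picks the next intervention, and an *update step*, which decides what the data now orient.

Yan, Xu and Lipton (2024), henceforth YXL, developed a framework for both steps. Their Theorem 4.7 implements the update step with error control at all times. It tests an orientation by listing its Meek implications in a tree and pooling the evidence against them. Their Theorem 6.1 treats the query step for verification. It casts the task as a bandit problem in which several log test statistics must reach a threshold $b$ of order $\log(1/\alpha)$. Two properties are still missing.

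1. **Complete propagation in polynomial time.** The size of the implication tree trades computation against power. We show that on a complete graph with $n$ nodes, every tree of polynomial size loses a factor $\Omega(n/\log n)$ in growth rate. One would like an efficient test that loses nothing.

2. **Regret that does not grow with the confidence level.** For a fixed instance, the analysis of YXL gives regret of order $\sqrt b$ up to logarithms, and their algorithm can incur that much. A sharper comparison with the linear program cannot help, because the optimal policy may itself be $\Omega(\sqrt b)$ away from that program's value.

**Our Contributions:** In Section 3 we construct an anytime-valid test that is computed by minimum cuts (Theorem 3.4). In Section 4 we show that its growth rate is optimal among all merging rules, including those of YXL with trees of any size. In Section 5 we give a verification algorithm with bounded regret (Theorem 5.2). It needs no time horizon, allows negative and unbounded gains, and uses at most $n-1$ constraints. In Gaussian models with generic intervention strengths, a likelihood version comes within a constant number of samples of every valid procedure (Corollary 5.3).

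The optimality in Section 4 concerns rules that use the current values of the per-edge e-processes. Tests that use the joint law of the raw data can be more powerful. The regret constant in Section 5 depends on the instance, so we also prove a uniform bound for the same algorithm.

## 2. Problem Setup

We assume causal sufficiency and a known essential graph on the nodes $[n]$. Let $G$ be the graph of its $m\ge1$ unoriented edges. An *arc* is one of the two orientations of an edge of $G$. We identify each DAG in the equivalence class $\mathcal M$ with its set of arcs, and write $G^*$ for the true one. For a set $F$ of arcs, $F(v)$ denotes those incident to $v$. A maximum over the empty set is $0$.

**Fact 1** (Andersson et al., 1997). $G$ is chordal, and $\mathcal M$ consists of the acyclic orientations of $G$ in which every parent set is a clique.

**Fact 2** (see Rose et al., 1976). A chordal graph has at most $n$ maximal cliques, and they can be listed in polynomial time. Every ordering of a clique is the beginning of an ordering of all nodes in which the earlier neighbors of each node form a clique.

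**Fact 3** (Ville, 1939). A nonnegative supermartingale with $Z_0\le1$ satisfies $\Pr(\exists t: Z_t\ge1/\alpha)\le\alpha$.

In round $t$ the experimenter intervenes on a node $I_t$, chosen predictably, and sees one sample. Let $N_t(v)$ count the interventions on $v$ so far.

**Assumption 2.1** (Base e-processes). For each arc $a$ and each endpoint $v$ of $a$, we have a nonnegative adapted process $E^a_t(v)$. If $a\in G^*$, it is bounded above by a nonnegative supermartingale $S^a_t(v)$. Both processes start at $1$ and change only in rounds with $I_t=v$.

YXL construct such processes for linear sub-Gaussian models with minimal causal effect $\Delta$ (their Proposition 3.10 and Lemma C.5). For the arc $i\to j$ they use the factors

$$\exp\!\big(\pm\lambda_i X_i-\lambda_i^2\sigma_i^2/2\big)\ \text{ under } do(j),\qquad \exp\!\big(\lambda_j(\Delta\pm X_j)-\lambda_j^2\sigma_j^2/2\big)\ \text{ under } do(i), \tag{1}$$

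where $\sigma_v^2$ is the variance proxy of $X_v$ and $\lambda_v=\Delta/\sigma_v^2$. Each sign gives a running product. The process at $j$ is the average of its two products, and the process at $i$ is the minimum of its two.

We call $x_t=(E^a_t(v))_{a,v}$ the *table* at time $t$. A sequence of partial orientations is *anytime valid* if the probability that it ever contains a wrong arc is at most $\alpha$. Appendix A discusses further related work.

## 3. Anytime-valid testing via minimum cuts

### 3.1. Arcs forced by a parent set

If $i\to j$ is true, then the parents of $j$ form a clique containing $i$. We organize the implications of $i\to j$ by this clique. Let $\mathcal K^{i\to j}$ be the family of cliques that contain $i$ and consist of neighbors of $j$.

**Definition 3.1.** For $K\in\mathcal K^{i\to j}$, let $C_K$ be the connected component of $j$ in $G-K$. The set $\Gamma_K$ consists of the arcs $x\to y$ such that $y\in C_K$ and some induced path of $G$ starts in $K$ and ends with $x,y$. A single edge counts as a path, so $i\to j\in\Gamma_K$.

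**Lemma 3.2.** *Let $K\in\mathcal K^{i\to j}$.*

- *(Soundness) If $D\in\mathcal M$ and $\mathrm{pa}_D(j)=K$, then $\Gamma_K\subseteq D$.*
- *(Completeness) For every $H\in\mathcal M$ there is $D\in\mathcal M$ with $\Gamma_K\subseteq D\subseteq\Gamma_K\cup H$.*

Taking $H=G^*$ shows that $\Gamma_K$ can be imposed without reversing any other true arc. So $\Gamma_K$ already contains all the false consequences that a test could exploit.

### 3.2. Construction of the combined e-process

For a set $F$ of arcs, define

$$W_t(F)=\sum_{v}\max_{a\in F(v)}\log\Big(1+\frac{E^a_t(v)}{2m}\Big).$$

Our test statistic is

$$\widehat E^{\,i\to j}_t=\exp\Big(\min_{K\in\mathcal K^{i\to j}}W_t(\Gamma_K)-1\Big). \tag{2}$$

The family $\mathcal K^{i\to j}$ can be exponentially large, but the minimum is tractable.

**Lemma 3.3.** *For every table, the minimum in (2) can be found by at most $n$ minimum-cut computations. Each network has $O(m)$ nodes and is built in polynomial time.*

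**Algorithm 1** Update step

```
Update the base e-processes at the intervened node.
for each arc i → j whose edge is still unoriented do
    Compute the statistic (2).
    if it is at least 1/α then orient j → i
end for
```

### 3.3. Validity and power

Write $\log_+=\max(0,\log)$. The *envelope* of an arc $a$ at a table $x$ is

$$\Lambda^a(x)=\min_{D\in\mathcal M:\ a\in D}\ \sum_v\max_{a'\in D(v)}\log_+x(a',v).$$

Section 4 shows that no valid merging rule exceeds $\exp\Lambda^a$.

**Theorem 3.4.** *Under Assumption 2.1, Algorithm 1 runs in polynomial time per round. For every predictable intervention sequence it has the following properties.*

1. *(Validity) $\Pr(\exists t,\ \exists a\in G^*:\widehat E^a_t\ge1/\alpha)\le\alpha$. Hence its orientations are anytime valid.*
2. *(Power) For each $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all arcs $a$ and times $t$,*
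$$\log\widehat E^a_t\ \ge\ \Lambda^a\Big(\frac{x_t}{2m}\Big)-2-\log\frac1\delta\ \ge\ \Lambda^a(x_t)-n\log(2m)-2-\log\frac1\delta .$$

The first inequality charges at most $\log(2m)$ to each node that contributes evidence. This charge replaces the union bound over edges and the $\log N_t(v)$ penalties of YXL. It does not grow with $t$, although it can be larger than their charges at small sample sizes. Proofs for this section are in Appendix B.

## 4. Optimality of the combined e-process

### 4.1. An upper bound for every merging rule

**Definition 4.1.** A *merging rule* for an arc $a$ is a nonnegative function $\Psi(x,N)$ of the table and the intervention counts. It must satisfy $\mathbb E\,\Psi(x_t,N_t)\le1$ for every $t$ and every deterministic intervention sequence, whenever $a\in G^*$ and Assumption 2.1 holds.

This asks for less than being an e-process, and it places no limit on computation. The statistic of YXL for an implication tree is one such rule. Its logarithm is

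$$\min_{P}\sum_{v:\,P(v)\ne\emptyset}\Big[\max_{a'\in P(v)}\log E^{a'}_t(v)-\frac{|P(v)|-1}{2}\log(2N_t(v)+2)\Big], \tag{3}$$

where $P$ ranges over root-to-leaf paths. (They print $2N-2$. We use the $2N+2$ of the portfolio bound that they invoke.)

**Proposition 4.2.**

1. *Every merging rule for $a$ satisfies $\log\Psi(x_t,N_t)\le\Lambda^a(x_t)$.*
2. *On the $n$-node chain, for every merging rule for $1\to2$ and every $s\in[n]$, there is a table supported on $s$ nodes at which $\log\Psi\le\Lambda^{1\to2}-\log\binom ns+1$.*
3. *Computing $\Lambda^a(x)$ for arbitrary tables is NP-hard.*

By part 1 and Theorem 3.4, every merging rule satisfies

$$\sup_t\big(\log\Psi(x_t,N_t)-\log\widehat E^a_t\big)<\infty\quad\text{almost surely}.$$

So $\widehat E^a$ has the optimal growth rate for every graph, arc and policy. Part 2 shows that a charge of order $\log n$ per contributing node is unavoidable in general.

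### 4.2. Additional power over implication trees

**Proposition 4.3.** *For each $n\ge2$ there is a linear Gaussian model and a false arc $a$ with the following property. Use the base e-processes of YXL and intervene on the nodes in rotation. Almost surely, $\log\widehat E^a_t$ has asymptotic growth rate at least $1/4$ per $n$ rounds. For any implication tree with $\ell$ leaves, the rate of (3) is at most $(2+\log_2\ell)/(2n)$.*

Thus a tree needs $2^{\Omega(n)}$ leaves to come within a constant factor of our rate. Proofs for this section are in Appendix C.

## 5. Causal verification with bounded regret

In verification we are given $G^*$ together with its structural model. We must confirm the graph with as few samples as possible, while confirming a wrong graph with probability at most $\alpha$.

**Multi-constraint bandits:** There are $n$ arms and $d$ constraints. A pull of arm $v$ returns an independent copy of a gain vector $\xi_v\in\mathbb R^d$. We stop once every coordinate of the total gain is at least $b$. The mean matrix $A_{ev}=\mathbb E\xi_{ev}$ is known, is nonnegative and has no zero row. We assume that the gains have finite moments of all orders and that, for a known $M>0$,

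$$\mathbb E\exp(-\lambda\xi_{ev})\le\exp\big(-\lambda(1-\lambda M)A_{ev}\big)\qquad(0\le\lambda\le1/M). \tag{4}$$

YXL assume gains in $[0,M]$, which satisfy (4) because $\exp(-z)\le1-z+z^2$ for $z\ge0$. Condition (4) also holds with $M=1$ for sub-Gaussian gains with variance proxy at most $2A_{ev}$. This includes the logarithms of the growing factors in (1).

Let OPT be the least expected number of pulls over all adaptive policies that know the gain distributions.

### 5.1. Reduction to a forest of constraints

An arc $u\to v$ of $G^*$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. We use one constraint for each covered arc $e$. For an endpoint $v$ of $e$, let $\xi_{ev}$ be the logarithm of a one-sample e-value for the hypothesis that $e$ is reversed. All other gains are $0$.

YXL's verification statistic takes the factors (1) with a fixed sign. At the hypothesized cause, this presumes that the sign of the effect is given. If it is not given, the constant e-value $1$ may be used at that endpoint.

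**Proposition 5.1.** *With these constraints and $b=\log(1/\alpha)$, every policy stops with probability at most $\alpha$ when the data come from another member of $\mathcal M$. Moreover $d\le n-1$, and the instance satisfies:*

**(F)** *Each row of $A$ has at most two nonzero entries, and the rows with two are the distinct edges of a forest on the arms.*

With the same e-values, these constraints are among those of YXL, and the threshold is no higher. Our benchmark OPT is therefore at least as demanding as theirs (Appendix D.1).

### 5.2. Algorithm and guarantee

The *residual* $r$ is $b\mathbf 1$ minus the total gain so far. Write $|k|=\sum_vk_v$, and let LP$(r)$ be the program

$$\Phi(r)=\min\{|k|:\ k\ge0,\ Ak\ge r\}.$$

Put $\beta(r)=\max(0,\max_er_e)$, $h=M\log(4d)$ and $\beta_0=256h$. Let $\|A\|$ be the largest row sum of $A$, and let $k^\circ$ solve LP$(\mathbf 1)$.

**Algorithm 2** Verification by re-solving with a margin

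```
r ← b·1
while β(r) > β0 do
    k ← any optimal solution of LP(r)
    L ← (β0 · β(r)²)^(1/3) / (8‖A‖)
    Pull each arm v exactly p_v = ⌈(k_v − L)₊⌉ times and update r.
end while
while β(r) > 0 do
    Pull each arm v exactly ⌈β0 · k°_v⌉ times and update r.
end while
```

For general multi-constraint bandits we also consider the following condition.

**(U)** *LP$(r)$ has a unique optimal solution for every $r$.*

Any matrix $A$ satisfies (U) after almost every positive rescaling of its columns (Appendix D.6). The condition allows degenerate solutions and multiple dual optima.

**Theorem 5.2.** *Let REW be the expected number of pulls of Algorithm 2.*

1. *(Bounded regret) Under (F) or (U), there is a constant $C$, depending only on $M$ and the gain distributions, such that*
$$\mathrm{REW}\le\mathrm{OPT}+C\qquad\text{for all } b>0.$$
2. *(Uniform bound) On every instance, the expected number of batches is $O(\log\log(16+b/h))$, and*
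$$\mathrm{REW}\le\Big(1+4\sqrt{h/b}+1024\,h/b\Big)\mathrm{OPT}+O\big(n\log\log(16+b/h)\big).$$
*The implied constants in this part are universal.*

Part 1 applies to every verification instance of Section 5.1. The idea is that pulling an arm early costs nothing if the optimal policy would have pulled it anyway. Where the program has a single solution, we show that the optimal policy makes the pulls in our batch with high probability. Where there are ties, the forest structure lets us split off subtrees on which $\Phi$ is linear. Noise on those subtrees costs nothing in expectation.

With likelihood ratios as gains, the benchmark can be widened to all tests.

**Corollary 5.3.** *Consider a linear Gaussian model with nonzero edge coefficients and known nonsingular observational law. Suppose that intervening on $v$ adds $\nu_v$ to its noise. Call a procedure $\alpha$-valid if it stops with probability at most $\alpha$ under each $D\in\mathcal M\setminus\{G^*\}$. Run Algorithm 2 with $b=\log(1/\alpha)$ and one log-likelihood-ratio constraint for each such $D$. This procedure is $\alpha$-valid. For almost every $\nu\in(0,\infty)^n$, its expected sample size under $G^*$ exceeds that of any $\alpha$-valid procedure by at most a constant independent of $\alpha$.*

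This version can have exponentially many constraints. Appendix D contains the proofs for this section and the $\Omega(\sqrt b)$ examples mentioned in the introduction.

## 6. Conclusion

Per-edge evidence can be merged at the optimal rate in polynomial time, and a conjectured graph can be verified within a constant number of samples of the optimal dynamic policy. We leave open whether the regret constant can be bounded polynomially and uniformly over nearly tied instances. We also leave open whether Corollary 5.3 has a polynomial-time implementation.

## A. More Related Works

**Fixed-confidence causal discovery:** Elahi et al. (2024) give a track-and-stop method for discrete models whose sample size is optimal to first order in $\log(1/\alpha)$. Xu and Zhang (2026) learn linear Gaussian models without observational data, within an instance-dependent factor of a lower bound. Both papers learn an unknown graph, which is a harder query problem than verification. Neither gives a bounded additive gap or a per-edge guarantee under arbitrary policies.

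**Combining e-values:** Merging functions are studied by Vovk and Wang (2021). Obtaining simultaneous validity by testing each possible truth is the partitioning principle (Finner and Strassburger, 2002). Hartog and Lei (2025) study the related closed tests with e-values. Our product over nodes is a sparse mixture of the kind used by Xie and Siegmund (2013). Summing over nodes the best evidence at each node is due to YXL.

**Graph structure:** Lemma 3.2 is an explicit form of the fact that, once a clique is placed first or an intervention's outcome is fixed, the remaining components can be oriented independently (Hauser and Bühlmann, 2012; Wienöbst et al., 2021). The network gadget in Lemma 3.3 follows Lawler (1973). Choo et al. (2022) reduced noiseless verification to covering the forest of covered edges.

**Constant regret in resource allocation:** Square-root bounds like Theorem 5.2(2) are of a familiar type (e.g., Agrawal and Devanur, 2014). Kumar and Kleinberg (2022) obtain constant regret against the linear program for knapsack bandits with known distributions, under uniqueness and separation assumptions. Bumpensanti and Wang (2020), Vera and Banerjee (2021) and Li and Zhang (2026) need no nondegeneracy, in models where a request is seen before the decision. Constant regret is also known for logit choice (arXiv:2612.29836). We borrow infrequent re-solving with a margin from Bumpensanti and Wang. Lemma D.2 resembles the compensated coupling of Vera and Banerjee, with the optimal policy in place of a hindsight benchmark. Yan, Wang and Ying (2024) treat degenerate restless bandits by locating the optimal policy near a unique fluid solution, and obtain polylogarithmic total loss. We use a similar localization, but (F) requires no uniqueness.

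## B. Deferred Proofs from Section 3

### B.1. Proof of Lemma 3.2

*Soundness.* If the first edge of an induced path points forward in $D$, then so do all its edges. Otherwise some node would have two nonadjacent parents.

Let $z\in C_K\setminus\{j\}$. A shortest path from $j$ to $z$ in $G-K$ is induced, and its first edge points away from $j$. So $z$ is a descendant of $j$. By acyclicity, every edge between $K$ and $C_K$ points into $C_K$.

Now take a path witnessing $x\to y\in\Gamma_K$, and shorten it to start at its last node in $K$. All later nodes lie in $C_K$, so its first edge points forward. Hence $x\to y\in D$.

*Completeness.* By Fact 2, applied to the ordering that lists $K$ and then $j$, some $D_0\in\mathcal M$ has $\mathrm{pa}_{D_0}(j)=K$. By soundness, $\Gamma_K\subseteq D_0$. Call an edge *free* if neither of its arcs lies in $\Gamma_K$. We claim that

$$u\to x\in\Gamma_K\ \text{ and }\ x-y\text{ free}\quad\Longrightarrow\quad u\to y\in\Gamma_K. \tag{5}$$

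Let $z_0,\dots,z_l=u,x$ be an induced path with $z_0\in K$. We have $y\notin K$, since otherwise $y\to x\in\Gamma_K$. Thus $y\in C_K$. Also $y$ is not on the path, because it is adjacent to $x$ and differs from $u$.

If $y$ were adjacent to no $z_s$, the path would extend to $y$ and give $x\to y\in\Gamma_K$. So let $s$ be the least index with $z_s$ adjacent to $y$. If $s<l$, then $z_0,\dots,z_s,y,x$ is induced and gives $y\to x\in\Gamma_K$. Since $x-y$ is free, we must have $s=l$. The induced path $z_0,\dots,z_l,y$ then proves (5).

Let $D$ consist of $\Gamma_K$ and the free edges oriented as in $H$. Consider two arcs of $D$ with a common head. If both lie in $\Gamma_K$, their tails are adjacent because $D_0\in\mathcal M$. If both are free, the same follows from $H\in\mathcal M$. In the mixed case it follows from (5).

Finally, a shortest directed cycle in $D$ would contain arcs of both kinds, since $D_0$ and $H$ are acyclic. Some arc of $\Gamma_K$ would then be followed by a free arc, and (5) would shorten the cycle. So $D\in\mathcal M$. ∎

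### B.2. Proof of Lemma 3.3

The family $\mathcal K^{i\to j}$ is the union, over maximal cliques $Q\supseteq\{i,j\}$, of the families $\{K: i\in K\subseteq Q\setminus\{j\}\}$. Fix one $Q$.

For an arc $a=x\to y$, let $R(a)$ be the set of nodes of $Q$ at which some induced path ending with $x,y$ starts. These are the nodes of $Q$ that remain and are connected to $x$ after deleting $y$ and all its neighbors other than $x$. So $R(a)$ is found by one graph search.

For $y\in Q$ put $Y(y)=\{y\}$. For $y\notin Q$, let $Y(y)$ be the set of nodes of $Q$ adjacent to the component of $y$ in $G-Q$. Since $Q\setminus K\subseteq C_K$, we have $y\in C_K$ exactly when $Y(y)\not\subseteq K$. Define

$$\chi_K(X,Y)=\mathbf 1\{X\cap K\ne\emptyset\ \text{ and }\ Y\not\subseteq K\}.$$

Then $a=x\to y$ lies in $\Gamma_K$ if and only if $\chi_K(R(a),Y(y))=1$.

Let $F$ be any set of arcs incident to a node $v$. We show that $\mathbf 1\{F\cap\Gamma_K\neq\emptyset\}$ is a sum of at most two functions of the form $\chi_K$.

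*Case $v\notin Q$.* An arc from $v$ into $Q$ has $R(a)=\emptyset$. Every other arc at $v$ has its head in the component of $v$ in $G-Q$. So the indicator equals $\chi_K\big(\bigcup_{a\in F}R(a),\,Y(v)\big)$.

*Case $v\in Q$.* Let $Y'$ be the union of $Y(y)$ over the arcs $v\to y$ in $F$. Let $X'$ be the union of $R(a)$ over all $a\in F$ except the arcs $v\to y$ with $y\in Q$.

- If $v\in K$, no arc into $v$ is in $\Gamma_K$. An arc $v\to y$ is in $\Gamma_K$ exactly when $Y(y)\not\subseteq K$.
- If $v\notin K$, an arc $v\to y$ with $y\in Q$ has $R(a)=\{v\}$ and is not in $\Gamma_K$. For every other arc at $v$, the set $Y$ of its head contains $v$. Such an arc is in $\Gamma_K$ exactly when $R(a)$ meets $K$.

So the indicator equals $\chi_K(\{v\},Y')+\chi_K(X',\{v\})$.

Sort the $2\deg(v)$ arcs at $v$ by weight. The largest weight in $\Gamma_K(v)$ is a nonnegative combination of the indicators that $\Gamma_K$ meets the top $s$ arcs, for $s\le2\deg(v)$. Hence $W_t(\Gamma_K)$ is a sum of at most $8m$ terms $\gamma\,\chi_K(X,Y)$ with $\gamma\ge0$.

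Build a network on $Q$ with source $i$ and sink $j$. For each term add two nodes $g,g'$ and a link $g\to g'$ of capacity $\gamma$. Add links of infinite capacity from $X$ to $g$ and from $g'$ to $Y$. If the source side of a cut meets $Q$ in $K$, the cheapest placement of $g,g'$ costs exactly $\gamma\chi_K(X,Y)$. A minimum cut therefore minimizes $W_t(\Gamma_K)$ for this $Q$. There are at most $n$ choices of $Q$. ∎

### B.3. Proof of Theorem 3.4

The running time follows from Lemma 3.3. Define

$$Z_t=\exp(-1)\prod_v\Big(1+\frac1{2m}\sum_{a\in G^*(v)}S^a_t(v)\Big).$$

In round $t$ only the factor of $I_t$ changes, and $I_t$ is predictable. So $Z$ is a nonnegative supermartingale. The degrees sum to $2m$, which gives $Z_0\le1$. Bounding each maximum by a sum gives

$$W_t(G^*)\le1+\log Z_t. \tag{6}$$

*Validity.* If $i\to j\in G^*$, take $K=\mathrm{pa}_{G^*}(j)$. By soundness, $W_t(\Gamma_K)\le W_t(G^*)$, so $\widehat E^{\,i\to j}_t\le Z_t$. The same $Z$ serves every true arc, and Fact 3 applies.

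*Power.* Let $K$ attain the minimum in (2) for the arc $a$. By completeness there is $D\in\mathcal M$ with $a\in D\subseteq\Gamma_K\cup G^*$. The set function $W_t$ is monotone and subadditive, and $\log_+z\le\log(1+z)$. Therefore

$$\Lambda^a(x_t/2m)\le W_t(D)\le W_t(\Gamma_K)+W_t(G^*)\le\log\widehat E^a_t+2+\log Z_t .$$

With probability at least $1-\delta$, we have $Z_t<1/\delta$ for all $t$. The second inequality of the theorem follows from $\log_+(z/2m)\ge\log_+z-\log(2m)$. ∎

## C. Deferred Proofs from Section 4

### C.1. Proof of Proposition 4.2

*Part 1.* Fix counts $N$, a table $x$ whose entries equal $1$ at nodes with $N(v)=0$, and $D\in\mathcal M$ containing $a$. Put $c_v=\max\big(1,\max_{a'\in D(v)}x(a',v)\big)$.

We construct base processes for which $D$ is the truth. Use any deterministic schedule with counts $N$. At the first intervention on $v$, toss an independent coin with heads probability $1/c_v$. On heads, set the entries at $v$ to those of $x$. On tails, set them to $0$. Leave them constant afterwards.

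Assumption 2.1 holds, with the martingale that jumps from $1$ to $c_v\mathbf 1\{\text{heads}\}$. The final table equals $x$ with probability at least $\prod_vc_v^{-1}$. So $\Psi(x,N)\le\prod_vc_v$. Now minimize over $D$.

*Part 2.* On the chain, only one member of $\mathcal M$ contains $1\to2$. Fix $c\ge n$ and intervene once on each node. Independently at each node, set all entries to $c$ with probability $1/c$, and to $0$ otherwise. Let $x_U$ be the table with entries $c$ exactly on the node set $U$. For $|U|=s$ we have $\Lambda^{1\to2}(x_U)=s\log c$. Moreover,

$$1\ge\sum_{|U|=s}\Psi(x_U,\mathbf 1)\,c^{-s}(1-1/c)^{n-s}\ge\exp(-1)\,c^{-s}\sum_{|U|=s}\Psi(x_U,\mathbf 1).$$

The smallest summand gives the claim.

*Part 3.* Given a digraph $H$, let $G$ be complete on its nodes and two new nodes $i,j$. Set $\log x(u\to v,v)=1$ when $H$ has a link from $v$ to $u$, and set all other entries of $x$ to $1$. Members of $\mathcal M$ are linear orders. An order costs the number of nodes with an $H$-link to an earlier node.

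These nodes meet every cycle of $H$. Conversely, given a feedback vertex set, place it last and sort the other nodes topologically. Then only its members can be charged. So $\Lambda^{i\to j}(x)$ is the minimum size of a feedback vertex set, which is NP-hard to compute (Karp, 1972). ∎

### C.2. Proof of Proposition 4.3

Let $\Delta=n^{-1/2}$ and $X_v=u_v+\Delta\sum_{w<v}u_w$, with independent standard Gaussian noises. This is a linear model on the complete DAG, with coefficient $\Delta(1-\Delta)^{v-w-1}$ on $w\to v$. Intervening on $v$ adds $1$ to $u_v$ and shifts every later variable by $\Delta$. All variances lie in $[1,2]$.

By (1) and the law of large numbers, the logarithm of each base process of a false arc grows at a rate in $[1/(4n),1/(2n)]$ per $n$ rounds. For true arcs the rate is at most $0$.

Take $a=n\to1$. In any DAG containing $a$, every other node $v$ has $n\to v$ or $v\to1$. So every node is incident to a false arc, and $\Lambda^a(x_t)$ has rate at least $1/4$. Theorem 3.4 gives the same for $\log\widehat E^a_t$.

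On a complete graph, the only applicable Meek rule is the one that forbids directed triangles. A non-branching application adds an arc between nodes already on the path. A branching application has two children and adds at most one new node. A tree with $\ell$ leaves has a path with at most $\log_2\ell$ branchings. That path touches at most $2+\log_2\ell$ nodes, each contributing rate at most $1/(2n)$ to (3). ∎

## D. Deferred Proofs from Section 5

### D.1. The reduction

We use two results of Chickering (1995). Reversing a covered arc of $G^*$ gives a member of $\mathcal M$. Every member other than $G^*$ reverses at least one covered arc of $G^*$.

*Proof of Proposition 5.1.* If another member generates the data, fix a covered arc that it reverses. The exponential of that coordinate of the total gain is a nonnegative supermartingale starting at $1$, so Fact 3 applies.

A node has at most one incoming covered arc, since the tails of two such arcs would be parents of each other. An undirected cycle of covered arcs would therefore be directed. So the covered arcs form a forest. ∎

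For the comparison with YXL, let $e$ be covered. Their tree for the reversal of $e$ has a path contained in the DAG that reverses only $e$. All other arcs on this path are true. Under their assumption of nonnegative gains, an e-value for a true arc equals $1$ almost surely. So the constraint for this path is our constraint $e$.

### D.2. The uniform bound

For an arbitrary residual $r\in\mathbb R^d$, let $V(r)$ be the optimal expected number of pulls needed to reach $r\le0$. Policies may randomize and use the whole history. Let $J(r)$ be the expected cost of Algorithm 2 started at $r$.

Write $\|\cdot\|$ for the maximum norm of a vector, and put $\kappa=\Phi(\mathbf 1)$. The function $\Phi$ is monotone, subadditive and $\kappa$-Lipschitz, and $\Phi(r)\le\kappa\beta(r)$. If a policy has finite expected cost and pull counts $N$, Wald's identity gives $A\,\mathbb EN\ge r$. Hence $\Phi\le V$.

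**Lemma D.1.** *Let $\beta=\beta(r)$. Algorithm 2 uses $O(\log\log(16+\beta/h))$ batches in expectation, and*

$$J(r)\le\Phi(r)+\kappa\big(4\sqrt{h\beta}+1024h\big)+O\big(n\log\log(16+\beta/h)\big).$$

*Proof.* Consider a pass of the first loop, with total gain $S$ and new residual $r'=r-S$. Put $\bar r=(r-Ap)_+$ and $\zeta=\beta(r'-\bar r)$. We have $r'_e-\bar r_e=g_e-S_e$, where $g_e=\min(r_e,(Ap)_e)$. By (4),

$$\mathbb E\exp(\lambda(g_e-S_e))\le\exp\big(\lambda g_e-\lambda(1-\lambda M)(Ap)_e\big)\le\exp(\lambda^2M\beta).$$

Thus $\mathbb E\exp(\lambda\zeta)\le(d+1)\exp(\lambda^2M\beta)$. Jensen's inequality with $\lambda=\sqrt{h/\beta}/M$ gives $\mathbb E\zeta\le2\sqrt{h\beta}$.

Since $r'\le A(k-p)_++\zeta\mathbf 1$ and $(k-p)_+\le L\mathbf 1$, we obtain

$$|p|+\mathbb E\Phi(r')\le\Phi(r)+n+2\kappa\sqrt{h\beta},\qquad \mathbb E\beta(r')\le\|A\|L+2\sqrt{h\beta}. \tag{7}$$

Let $u_s$ be the value of $\beta(r)/\beta_0$ at the start of pass $s\ge0$, or $0$ if the loop has ended. The second bound in (7) gives $\mathbb E[u_{s+1}\mid u_s]\le u_s^{2/3}/4\le u_s/4$. By Jensen's inequality, $\mathbb E\sqrt{u_s}\le2^{-s}\sqrt{u_0}$ and $\mathbb Eu_s\le u_0^{(2/3)^s}$.

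So $\mathbb Eu_s$ falls below $2$ within $O(\log\log(16+\beta/h))$ passes and then decays geometrically. Pass $s$ occurs with probability at most $\mathbb Eu_s$, which bounds the expected number of passes. Summing the first bound in (7), the first loop costs at most $\Phi(r)+4\kappa\sqrt{h\beta}$ in expectation, plus $n$ per pass.

Each batch of the second loop costs at most $\kappa\beta_0+n$ and has mean gain at least $\beta_0$ in every coordinate. Apply (4) with $\lambda=1/(2M)$. The probability that $j\ge3$ batches do not suffice is at most $d\exp(-(j-2)\beta_0/(4M))\le4^{-(j-2)}$. So this loop uses at most $4$ batches in expectation. ∎

Since $\mathrm{OPT}\ge\Phi(b\mathbf 1)=\kappa b$, this proves Theorem 5.2(2).

**From now on, implied constants may depend on $M$ and the gain distributions, but never on the residual.** Lemma D.1 yields

$$V(r)\le J(r)\le\Phi(r)+O\big(1+\sqrt{\beta(r)}\big)=O(1+\beta(r)),\qquad |V(r)-V(r')|=O(1+\|r-r'\|). \tag{8}$$

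For the last bound, run an optimal policy for one residual and then finish the other with Algorithm 2.

### D.3. The cost of committing to a batch

**Fact 4** (Hoffman, 1952). For each matrix $B$ there is a constant $H$ such that the distance from any $x$ to a nonempty polyhedron $\{z:Bz\le c\}$ is at most $H\|(Bx-c)_+\|$. The constant does not depend on $c$.

**Fact 5** (Strauch, 1966). In a Borel decision problem with finitely many actions and nonnegative costs, the optimal value satisfies the Bellman equation. A stationary policy attaining the minimum in that equation is optimal.

**Fact 6** (Burkholder, 1973). For $q\ge2$, a martingale whose increments are uniformly bounded in $L^q$ moves by $O(\sqrt T)$ in $L^q$ over $T$ steps.

Taking $q=80$, such a martingale moves by more than $\beta^{0.55}$ over $O(\beta)$ steps with probability $O(\beta^{-4})$.

**Lemma D.2.** *Let $\beta\ge\beta(r)$ be sufficiently large, and let $p$ be a vector of nonnegative integers. Suppose that every optimal solution $x$ of LP$(r)$ has $x_v\ge p_v+\beta^{0.6}$ whenever $p_v>0$. If $r'$ is the residual after the batch $p$, then*

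$$|p|+\mathbb EV(r')\le V(r)+O(1/\beta).$$

*Proof.* Let $\pi$ be the optimal stationary policy from $r$, with residuals $r_t$, stopping time $\tau$ and final counts $N$. By Fact 5, the process $(t\wedge\tau)+V(r_{t\wedge\tau})$ is a martingale. By (8), its increments are bounded in every $L^q$. The same holds for the total gain minus $A$ times the counts.

Let $T=\lceil V(r)+\beta\rceil=O(\beta)$. With probability $1-O(\beta^{-4})$, both martingales are within $\beta^{0.55}$ of their starting values at time $T$. On this event $T\wedge\tau\le V(r)+\beta^{0.55}<T$, so

$$|N|=\tau\le\Phi(r)+O(\beta^{0.55}),\qquad AN\ge r-\beta^{0.55}\mathbf 1 .$$

By Fact 4, $N$ is within $O(\beta^{0.55})$ of the optimal set $\{x\ge0: Ax\ge r,\ |x|\le\Phi(r)\}$. Hence $N\ge p$ on this event when $\beta$ is large.

Now draw the batch $p$ and store it. Run $\pi$ as if from $r$, answering its first $p_v$ requests for arm $v$ with the stored draws. The run has its usual law. If $N\ge p$, we finish with exactly $|N|$ draws in total.

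Otherwise at most $|p|$ draws are unused. Every coordinate of the true residual is then at most $\Xi$, the sum of the norms of the stored draws. By (8), we can finish at expected cost $O(1+\Xi)$. We have $|p|\le\Phi(r)=O(\beta)$, so $\Xi$ is $O(\beta)$ in $L^2$. By Cauchy–Schwarz, the expected extra cost is $O(\beta\cdot\beta^{-2})$.

Given the stored batch, the remaining draws form a policy from $r'$. Their expected number is at least $V(r')$, which proves the lemma. ∎

### D.4. Ties on a forest

Assume (F). Condition (4) and strict convexity imply that $\xi_{ev}=0$ almost surely when $A_{ev}=0$.

Given a set $U$ of arms, call a row *inner*, *boundary* or *outer* if it has two, one or no nonzero entries in $U$. The *remainder* of $U$ is the bandit problem with the arms outside $U$ and the outer rows. Write $V_U$ and $\Phi_U$ for its optimal value and its linear programming value. Both are $0$ if there are no outer rows. There are finitely many remainders, so Lemma D.2 holds for all of them with common constants.

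**Definition D.3.** For $\lambda>0$, the set $U$ is *$\lambda$-loose at $r$* if LP$(r)$ has an optimal solution $x$ with $x_v\ge\lambda$ for all $v\in U$ and slack $(Ax-r)_e\ge\lambda$ on all boundary rows. We call $x$ a *witness*. The set is *loose* if it is $\lambda$-loose for some $\lambda>0$.

The empty set is $\lambda$-loose for every $\lambda$.

**Lemma D.4.** *Let $U$ be loose at $r$.*

1. *There is a unique vector $y^U$ supported on the inner rows with $A^\top y^U=\mathbf 1_U$. It is nonnegative and depends only on $U$.*
2. *We have $\Phi(r)=y^U\!\cdot r+\Phi_U(r)$. Every optimal $k$ has $|k_U|=y^U\!\cdot r$ and restricts to an optimal solution of the remainder's program.*
3. *Define $B_U(\cdot)=y^U\!\cdot(\cdot)+V_U(\cdot)$. If $U'\supseteq U$ is also loose at $r$, then $0\le B_{U'}(r)\le B_U(r)$.*

*Proof.* Let $y$ be an optimal solution of the dual program $\max\{y\cdot r: y\ge0,\ A^\top y\le\mathbf 1\}$. By complementary slackness with the witness, $y$ vanishes on the boundary rows and $(A^\top y)_v=1$ on $U$. Its restriction to the inner rows is the required $y^U$. Uniqueness holds because the inner rows are linearly independent: any nonempty set of forest edges has a leaf.

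The restriction of $y$ to the outer rows is dual feasible for the remainder. So $\Phi(r)\le y^U\!\cdot r+\Phi_U(r)$. On the other hand, every feasible $k$ has $|k_U|=y^U\!\cdot Ak\ge y^U\!\cdot r$ and $|k_{U^c}|\ge\Phi_U(r)$. This proves part 2, and it gives $B_{U'}(r)\ge\Phi(r)\ge0$.

For part 3, both $y^U$ and $y^{U'}$ are restrictions of $y$. So $y'=y^{U'}-y^U$ is nonnegative, is supported on the outer rows of $U$, and has $A^\top y'=\mathbf 1_{U'\setminus U}$.

Let $N$ be the counts of an optimal policy for the remainder of $U$. Wald's identity gives $\mathbb E|N_{U'\setminus U}|=y'\cdot A\,\mathbb EN\ge y'\cdot r$. The arms in $U'$ contribute nothing to the outer rows of $U'$. The pulls outside $U'$ therefore form a randomized policy for the remainder of $U'$, and their expected number is at least $V_{U'}(r)$. Adding the two bounds gives $V_U(r)\ge y'\cdot r+V_{U'}(r)$. ∎

**Lemma D.5.** *There is $c\in(0,1)$, depending only on $A$, with the following property. Suppose $U$ is $\lambda$-loose at $r$, and the remainder's program has two optimal solutions more than $2\lambda$ apart. Then some $U'\supsetneq U$ is $c\lambda$-loose at $r$.*

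*Proof.* Let $x$ be a witness and put $\lambda'=\lambda/(2+2\|A\|)$. The restriction of $x$ is optimal for the remainder, and another optimum lies more than $\lambda$ away from it. By convexity there is $z$, supported outside $U$, such that $\|z\|=\lambda'$ and $x+z$ also restricts to an optimum of the remainder.

The inner rows are unchanged by $z$, and the boundary rows keep slack at least $\lambda/2$. So $x+z$ is optimal for LP$(r)$, as is $\bar x=x+z/2$. The average of two nonnegative numbers is at least half their absolute difference. Hence

$$\bar x_v\ge|z_v|/2,\qquad (A\bar x-r)_e\ge|(Az)_e|/2. \tag{9}$$

Let $a_0$ be the least positive entry of $A$, and put $\rho=a_0/(2\|A\|)$. At most $n-1$ of the numbers $|z_v|$ are below $\lambda'$. So for some $0\le j<n$, none lies in $[\rho^{j+1}\lambda',\rho^j\lambda')$. Set

$$U'=U\cup\{v:|z_v|\ge\rho^j\lambda'\}.$$

Consider a boundary row $e$ of $U'$. If its nonzero entry in $U'$ lies in $U$, it is a boundary row of $U$ and has slack at least $\lambda/2$ at $\bar x$. Otherwise

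$$|(Az)_e|\ge a_0\rho^j\lambda'-\|A\|\rho^{j+1}\lambda'=a_0\rho^j\lambda'/2.$$

Together with (9), this shows that $\bar x$ is a witness for $U'$ with margin at least a fixed multiple of $\lambda$. ∎

### D.5. Proof of Theorem 5.2(1)

Assume (F) first. Call $(r,U)$ *admissible* if $U$ is $(1+\beta(r))^{0.6}$-loose at $r$. Define

$$\varepsilon(s)=\sup\{J(r)-B_U(r):\ (r,U)\text{ admissible},\ \beta(r)\le s\}.$$

This function is nonnegative and nondecreasing. It is finite by (8) and Lemma D.4(3). Since $(r,\emptyset)$ is always admissible and $B_\emptyset=V$, it suffices to show that $\varepsilon$ is bounded.

Fix an admissible pair with $\beta=\beta(r)$ sufficiently large. Let $k,L,p,r'$ belong to the first pass of Algorithm 2. Then $L=\Theta(\beta^{2/3})$, and

$$p_v>0\quad\Longrightarrow\quad k_v-p_v>L-1. \tag{10}$$

**Step 1: the batch is almost free.** Apply Lemma D.5 repeatedly, at most $n$ times. We obtain $U'\supseteq U$ that is $\mu$-loose at $r$, where $\mu=\Theta(\beta^{0.6})$, and whose remainder has an optimal set of diameter at most $2\mu$. By Lemma D.4(2), that set contains the restriction of $k$.

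For large $\beta$ we have $L-1-2\mu\ge\beta^{0.6}$. By (10), Lemma D.2 applies to this remainder and gives

$$|p_{(U')^c}|+\mathbb EV_{U'}(r')\le V_{U'}(r)+O(1/\beta).$$

Since $\mathbb Er'=r-Ap$, we also have $|p_{U'}|+\mathbb E[y^{U'}\!\cdot r']=y^{U'}\!\cdot r$. Add these two relations, and use Lemma D.4(3) and $J(r)=|p|+\mathbb EJ(r')$. The result is

$$J(r)-B_U(r)\le\mathbb E\big[J(r')-B_{U'}(r')\big]+O(1/\beta). \tag{11}$$

**Step 2: the new pair is usually admissible.** Let $\mathcal E$ be the event $\|r'-(r-Ap)\|\le\beta^{0.55}$. By Fact 6 it has probability $1-O(\beta^{-4})$. On $\mathcal E$,

$$\beta(r')\le\|A\|L+\beta^{0.55}=O(\beta^{2/3}),$$

which is at most $\beta/2$ for large $\beta$.

The witnesses for $U'$ with margin $\mu$ form a nonempty polyhedron, and $k$ violates its inequalities by at most $\mu$. By Fact 4, there is such a witness $x$ with $\|x-k\|=O(\mu)$. By (10), $x_v-p_v\ge\mu$ whenever $p_v>0$. Hence $x-p$ is nonnegative and is at least $\mu$ on $U'$.

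The vector $x-p$ is optimal for LP$(r-Ap)$, since adding $p$ to a cheaper solution would improve on $x$. It has the same slacks as $x$. On $\mathcal E$ it violates the inequalities defining the optimal set of LP$(r')$ by $O(\beta^{0.55})$, because $\Phi$ is Lipschitz. By Fact 4, an optimal solution of LP$(r')$ lies within $O(\beta^{0.55})$ of it.

So $U'$ is $(\mu/2)$-loose at $r'$ for large $\beta$. As $(1+\beta(r'))^{0.6}=O(\beta^{0.4})$, the pair $(r',U')$ is admissible on $\mathcal E$.

**Step 3: summation over scales.** On $\mathcal E$, the integrand in (11) is at most $\varepsilon(\beta/2)$. In all cases it is at most $O(\beta+\|r'-r\|)$, by (8) and the bound $y^{U'}\!\cdot r\ge0$ from Lemma D.4(2). This quantity is $O(\beta)$ in $L^2$, so the complement of $\mathcal E$ contributes $O(1/\beta)$. Therefore

$$J(r)-B_U(r)\le\varepsilon(\beta/2)+O(1/\beta).$$

It follows that $\varepsilon(2s)\le\varepsilon(s)+O(1/s)$ for all large $s$. Summing over doublings shows that $\varepsilon$ is bounded.

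Under (U), run the same argument with $U=U'=\emptyset$ and $B_\emptyset=V$ throughout. The optimal set is the single point $k$, so Lemma D.2 applies directly and Section D.4 is not needed. ∎

### D.6. Generic instances and Corollary 5.3

Multiply column $v$ of $A$ by $c_v>0$. After a change of variables, LP$(r)$ minimizes $\sum_vx_v/c_v$ over $\{x\ge0:Ax\ge r\}$. If the optimum is not unique, the optimal face contains an edge, and $(1/c_v)_v$ is orthogonal to its direction. The edge directions of these polyhedra lie in a finite set that depends only on $A$. So (U) holds for almost every $c$.

*Proof of Corollary 5.3.* Center the observational law and let $\Sigma$ be its covariance. Each $D\in\mathcal M$ determines a structural model by regression. Under $D$, intervening on $v$ gives a sample from $\mathcal N(\nu_v\theta^D_v,\Sigma)$, where $\theta^D_v$ is the vector of total effects of $v$. Under $G^*$, the log-likelihood ratio against $D$ has law $\mathcal N(A_{Dv},2A_{Dv})$, where

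$$A_{Dv}=\tfrac12\nu_v^2\,(\theta^{G^*}_v-\theta^D_v)^\top\Sigma^{-1}(\theta^{G^*}_v-\theta^D_v).$$

So (4) holds with $M=1$. No row is zero, because the total effects determine the edge coefficients. Column $v$ scales with $\nu_v^2$, so (U) holds for almost every $\nu$. Validity follows from Fact 3.

Now let an $\alpha$-valid procedure stop at $\tau$, with $\mathbb E\tau<\infty$ under $G^*$. Let $\mathrm{LR}_D$ be the likelihood ratio against $D$ at time $\tau$. For $s\ge0$, a change of measure gives

$$\Pr\nolimits_{G^*}(\log\mathrm{LR}_D\le b-s)\le\exp(b-s)\Pr\nolimits_D(\tau<\infty)\le\exp(-s).$$

Hence $\mathbb E\beta(r_\tau)\le d$. Continuing from $\tau$ with Algorithm 2 shows, by (8), that $\mathrm{OPT}\le\mathbb E\tau+O(1)$. Theorem 5.2(1) completes the proof. ∎

### D.7. Worked examples

**The linear program can be loose by order $\sqrt b$.** Take the fork $1\leftarrow2\to3$, whose two arcs are covered. Let arm $2$ give independent $\mathcal N(2,1)$ gains on both constraints. Let each other arm give gain $1$ on its own constraint. Then $\Phi(r)=\beta(r)/2$, and the first batch pulls only arm $2$, with $p_2=b/2-O(b^{2/3})$.

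The maximum of two independent $\mathcal N(0,p_2)$ variables has mean $\sqrt{p_2/\pi}$. Therefore

$$\mathrm{REW}\ge p_2+\mathbb E\Phi(r')\ge b/2+\tfrac12\sqrt{p_2/\pi}.$$

Theorem 5.2(1) now gives $\mathrm{OPT}\ge\Phi(b\mathbf 1)+\Omega(\sqrt b)$.

**The algorithm of YXL can have regret of order $\sqrt b$.** Take two arms with deterministic gains $(1,0)$ and $(0,1/2)$, so that $\mathrm{OPT}\le3b+2$. Their Algorithm 3 weights constraint $e$ by $(1-\epsilon)^{S_e}$, where $S_e$ is its gain after initialization and $\epsilon=\Theta(b^{-1/2})$. It pulls the second arm only when $(1-\epsilon)^{S_1-S_2}\le1/2$. So when the second constraint reaches $b$, the first exceeds $b$ by $\Omega(\sqrt b)$.

**Algorithm 2 needs some hypothesis for bounded regret.** Take two arms with mean gain $(2,2)$. Let one be deterministic and let the other have independent standard Gaussian noise in each coordinate. The program cannot distinguish them. If it selects the noisy arm, the calculation for the fork gives cost $b/2+\Omega(\sqrt b)$, whereas $\mathrm{OPT}\le b/2+1$. This instance satisfies neither (F) nor (U).
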